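# Extrapolation Drives the Iteratively Reweighted $\ell_1$ Method to the Global Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extrapolation is added to iteratively reweighted $\ell_1$ methods to make them faster, and its theory ends at stationary points. Experiments suggest that it also changes which solution is found. We prove that it can turn a local method into a global one. We consider $\ell_p$-regularized least squares, $0<p<1$, with $m$ Gaussian measurements proportional to the dimension, a small regularization parameter and a small step. With a time-reversed Nesterov coefficient, the method converges with high probability to the global minimizer in polynomially many iterations, from a small random perturbation of any starting point of the right scale. The smoothing parameters may be identically zero. The result covers all sufficiently sparse signals, and signals with nearly $m$ nonzeros when their magnitudes are spread out. If the extrapolation coefficient is kept away from one and nothing else is changed, the method is trapped. The proof shows that the oscillations sustained by extrapolation smooth the penalty at a gradually shrinking scale.

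## 1 Introduction

A sparse signal $x^\natural\in\mathbb R^n$ is often reconstructed from $m<n$ measurements $b=Ax^\natural$ by solving
$$\min_{x\in\mathbb R^n}F(x):=f(x)+\lambda\|x\|_p^p,\qquad f(x)=\tfrac12\|Ax-b\|^2,\tag{P}$$
where $p\in(0,1)$ and $\lambda>0$. The infinite slope of the penalty at zero creates many local minimizers, and finding a global one is strongly NP-hard in general [6].

The iteratively reweighted $\ell_1$ (IRL1) method [5, 13] replaces the penalty by a weighted $\ell_1$ norm with weights $p(|x_i^k|+\epsilon_i^k)^{p-1}$. The smoothing parameters $\epsilon^k$ protect it against poor local minimizers. Once they are small, a component that comes close to zero stays there.

Yu and Pong [19] combined IRL1 with extrapolation for Lipschitz penalties. Wang, Zeng and Wang [17] treated the $\ell_p$ penalty with $\epsilon^k\to0$. They proved convergence to a stationary point, and local rates under the Kurdyka–Łojasiewicz property. They also observed numerically that a larger extrapolation coefficient $\alpha$ produces sparser solutions. Their theorems are the same for all $\alpha\in[0,1)$, so they leave open whether extrapolation can lead to a better limit.

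We show that it can lead to the best one. We run the iteration of [17] with
$$\alpha^k=1-\frac{4}{(2-p)(N-k)},\qquad N\asymp\sqrt{\beta/\lambda},$$
where $1/\beta$ is the step size, and switch extrapolation off shortly before iteration $N$. For Gaussian $A$ and polynomially small $\lambda$ and $1/\beta$, the iterates converge to the unique global minimizer of (P), even if $\epsilon^k\equiv0$ (Theorem 10). With weaker extrapolation, no component that starts with the wrong sign is recovered (Theorem 11).

The reason is as follows. For $\alpha^k$ near one, the component of $x^k-x^\natural$ in the row space of $A$ oscillates rapidly at $m$ different frequencies. The component in $\ker A$ moves slowly and responds only to the time average of the penalty. This average is smooth at the scale of the oscillation, and that scale decays. The iteration thus carries out graduated nonconvexity [4] by itself.

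The closest work is [17]. Our results differ from it and from other earlier work in three ways.

1. The guarantees in [17, 19] concern stationary points, and those in [2] concern local minimizers. Recovery guarantees for nonconvex thresholding usually rely on continuation in the parameters [10, 21]. We reach the global minimizer with $\lambda$ fixed and without help from $\epsilon^k$.
2. It has long been known that a heavy ball can roll past local minima [1]. Benefits of momentum have been proved for smooth models such as phase retrieval [18] and diagonal linear networks [14], and gradient noise has been interpreted as smoothing [16]. Here the objective is not Lipschitz, the iteration is deterministic after its start, and momentum decides between success and failure.
3. Our guarantee extends beyond the threshold of $\ell_1$ minimization [9] when the magnitudes are spread out. That such signals favor nonconvex methods is known from [5, 11, 21]. The new point is that extrapolation alone realizes this advantage.

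Smoothing a nonlinearity by an injected oscillation is called dither in control theory [20], and we use the classical method of averaging [15]. Our treatment of the singular weights is in the spirit of the transport theory of DiPerna and Lions [8]. Time-reversed momentum coefficients appear, for another purpose, in [12].

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $s_+=\max(s,0)$, and $\circ$ for the componentwise product. Scalar functions act on vectors componentwise. The support of $x^\natural$ is $S$. We use the conventions $0^{p-1}=\infty$ and $\infty\cdot0=0$.

Fix $p\in(0,1)$ and $\gamma\in(0,\frac12]$. Throughout,
$$\gamma n\le m\le(1-\gamma)n,\qquad 1\le|S|\le(1-\gamma)m,$$
and $n$ is sufficiently large in terms of $p$ and $\gamma$. The letters $c,C$ denote positive constants that depend only on $p,\gamma$ and may change from line to line.

### 1.2 Gaussian measurement matrices

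Let $A$ have independent $\mathcal N(0,1/n)$ entries. Write $A^TA=V\Omega^2V^T$ with $V\in\mathbb R^{n\times m}$ and $\Omega=\operatorname{diag}(\omega_1>\dots>\omega_m)$. We take $V$ uniformly distributed among matrices with orthonormal columns and independent of $\omega$. Let the columns of $B=B(V)$ be an orthonormal basis of $\ker A$.

**Lemma 1.** *Fix $\bar e\in\mathbb R^n$ with $\frac12\le\|\bar e\|/\sqrt n\le2$. There is $c_1=c_1(\gamma)\in(0,1)$ such that (i)–(iii) hold with probability at least $1-n^{-2}$.*

*(i) We have $c\le\omega_j\le3$ for all $j$, and each row of $B$ has norm at least $c$.*

*(ii) Every $e$ with $\|Ae\|\le c_1\|e\|$ has at least $c_1n$ entries outside $S$ of magnitude at least $c_1\|e\|/\sqrt n$.*

*(iii) If $z$ is $V^T\bar e$ or a row of $\sqrt nV$, then $\|z\|_4^4\le Cn$, and at least $2m/3$ entries of $z$ have magnitude at least $c$.*

*Moreover, the density $\Pi$ of $\omega$ satisfies*
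$$\textstyle\sum_j\|\partial_j\Pi\|_{L^1}\le Cn^4.\tag{1}$$

*Proof.* The singular values of a $k\times l$ standard Gaussian matrix, $k\ge l$, lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ [7]. This gives the bounds on $\omega$. With a union bound, it also gives $\|Az\|\ge c\|z\|$ for all $z$ with at most $c'n$ nonzeros outside $S$, where $c'$ is a small constant.

Suppose $e\neq0$ has fewer than $c_1n$ entries as described in (ii). Removing its other entries outside $S$ changes it by at most $c_1\|e\|$. For small $c_1$ we get $\|Ae\|\ge(c(1-c_1)-3c_1)\|e\|>c_1\|e\|$, proving (ii).

Up to scaling, each vector in (iii) consists of the first $m$ entries of a normalized Gaussian vector in $\mathbb R^n$. The law of large numbers, with an eighth-moment bound, gives (iii) and the bound on the rows of $B$, with failure probability $O(n^{-4})$ per vector.

On the ordered positive chamber,
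$$\Pi\propto\prod_j\omega_j^{n-m}e^{-n\omega_j^2/2}\prod_{j<l}(\omega_j^2-\omega_l^2).$$
This vanishes on the boundary. Hence
$$\partial_j\log\Pi=\frac{n-m}{\omega_j}-n\omega_j+\sum_{l\ne j}\Big(\frac1{\omega_j+\omega_l}+\frac1{\omega_j-\omega_l}\Big)$$
has mean zero. Sum over $j\le J$. The terms $1/(\omega_j-\omega_l)$ with $j,l\le J$ cancel, and all remaining fractions are positive. Each therefore has mean at most $n\,\mathbb E\sum_j\omega_j\le n^2$. Every fraction occurs, up to sign, for some $J$, and (1) follows. ∎

## 2 Iteratively Reweighted $\ell_1$ Method with Reversed Extrapolation

The iteration below is that of [17]. We specify the coefficients, perturb the initial pair, and allow $\epsilon^k=0$.

> **Algorithm 1.**
>
> **Input:** $\bar x$, $\beta$, $T$, $R$, and a prescribed sequence $\{\epsilon^k\}\subset\mathbb R^n_+$.
>
> **Initialize:** Draw independent $G,G'\sim\mathcal N(0,I_n)$. Set
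> $$x^0=\bar x+G/R,\qquad x^{-1}=x^0-\sqrt{\lambda/\beta}\,G'/R,$$
> $N=T\sqrt{\beta/\lambda}$ and $K=\lfloor(1-R^{-2})N\rfloor$.
>
> **For** $k=0,1,\dots$, let $\alpha^k=1-\frac4{(2-p)(N-k)}$ if $k<K$, and $\alpha^k=0$ otherwise. Compute
> $$w_i^k=p(|x_i^k|+\epsilon_i^k)^{p-1},\qquad y^k=x^k+\alpha^k(x^k-x^{k-1}),$$
> $$x^{k+1}=\operatorname*{argmin}_x\Big\{\nabla f(y^k)^Tx+\frac\beta2\|x-y^k\|^2+\lambda\sum_iw_i^k|x_i|\Big\}.$$

The positive constants $T,c_0,C_0$ will be chosen in terms of $p$ and $\gamma$ only. The following assumption is in force for the rest of the paper.

**Assumption 2.** *The vectors $x^\natural,\bar x$ are fixed independently of $A$, and $R\ge n$.*

*(i) We have $1/R\le|x_i^\natural|\le R$ for $i\in S$. For every $s>0$, at most $c_0n$ of these magnitudes lie in $[s,2s]$.*

*(ii) We have $\frac12\le\|\bar x-x^\natural\|/\sqrt n\le2$.*

*(iii) We have $\|\epsilon^0\|_\infty\le R$ and $\epsilon^{k+1}\le(1-1/R)\epsilon^k$.*

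*(iv) We have $\lambda\le R^{-C_0}$ and $\beta\ge\lambda^{-C_0}$.*

The counting condition in (i) is automatic if $|S|\le c_0n$. It also allows $|S|=\lfloor(1-\gamma)m\rfloor$ with a dynamic range independent of $n$. For comparison, at $m=n/2$, $\ell_1$ minimization fails above about $0.39m$ nonzeros, whatever their magnitudes [9]. Condition (ii) fixes the unit of length. We apply Lemma 1 with $\bar e=\bar x-x^\natural$.

The analysis uses two auxiliary parameters, $\delta=R^{-C_1}$ and $\Delta\asymp R^{-C_2}$. We write $\mathsf P$ for a bound of the form $R^{C}$ and $\mathsf P_\delta$ for one of the form $(R/\delta)^C$. In these two symbols the exponent may also depend on $T$, but never on $C_1,C_2,C_0$. Constants are fixed in the order
$$T,\quad c_0,\quad C_1,\quad C_2,\quad C_0.$$
Thus $\mathsf P\delta^p$, $\mathsf P_\delta\Delta$ and $\mathsf P_\delta\Delta^{-C}\lambda^c$ can be made smaller than any fixed negative power of $R$.

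Put $h=\beta^{-1/2}$, $\eta=h\sqrt\lambda$ and
$$\kappa=\frac2{(2-p)T},\qquad\sigma(t)=(1-t/T)^{2/(2-p)},\qquad a(t)=2\kappa\,\sigma(t)^{p/2-1}.$$
Then $\sigma'=-a\sigma/2$. Write $\sigma_k=\sigma(k\eta)$ and $a_k=a(k\eta)$. We have $\alpha^k=1-\eta a_k$ for $k<K$, $\sigma_k\ge R^{-4}$ for $k\le K$, and $\sigma_K\le2R^{-2}$.

The optimality condition of the subproblem has the form
$$x^{k+1}=y^k-h^2\nabla f(y^k)-\eta^2\phi^k,\tag{2}$$
where $\phi_i^k=w_i^k\operatorname{sign}(x_i^{k+1})$ if $x_i^{k+1}\ne0$. For any sequence satisfying (2), with any forces $\phi^k$, write
$$x^k-x^\natural=Bu^k+V\xi^k,\qquad v^k=\frac{u^k-u^{k-1}}\eta,\qquad\pi^k=\frac{\xi^k-\xi^{k-1}}h.$$
Then
$$v^{k+1}=\alpha^kv^k-\eta B^T\phi^k,\qquad u^{k+1}=u^k+\eta v^{k+1},\tag{3}$$
$$\pi^{k+1}=\alpha^k(I-h^2\Omega^2)\pi^k-h\Omega^2\xi^k-h\lambda V^T\phi^k,\qquad\xi^{k+1}=\xi^k+h\pi^{k+1}.\tag{4}$$
Let $M_k$ be the linear map $(\xi^0,\pi^0)\mapsto(\xi^k,\pi^k)$ given by (4) with zero forces, and let $\theta^k=kh\omega$.

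**Lemma 3.** *Suppose Lemma 1(i) holds. For $k\le K$, the block of $M_k$ acting on $(\xi_j,\pi_j)$ is within $\mathsf P\sqrt\lambda$ of*
$$\sigma_k\begin{pmatrix}\cos\theta_j^k&\omega_j^{-1}\sin\theta_j^k\\-\omega_j\sin\theta_j^k&\cos\theta_j^k\end{pmatrix}.$$
*The same estimate holds for the inverses.*

*Proof.* Drop the index $j$ and put $z^k=\xi^k-\mathrm i\pi^k/\omega$. Since $\eta a_k\le h$,
$$z^{k+1}=(1+\mathrm ih\omega-\tfrac12\eta a_k)z^k+\tfrac12\eta a_k\overline{z^k}+O(h^2)|z^k|.$$
Hence $Z^k=z^ke^{-\mathrm ikh\omega}/\sigma_k$ satisfies
$$Z^{k+1}=Z^k+\tfrac12\eta a_ke^{-2\mathrm ikh\omega}\overline{Z^k}+O(h^2)|Z^k|.$$
We have $\sum_{k<K}\eta a_k\le C\log R$ and $Kh^2\le T\sqrt\lambda$. By Gronwall's inequality, the size and the total variation of $a_kZ^k$ are at most $\mathsf P|Z^0|$. Partial sums of $\eta e^{-2\mathrm ikh\omega}$ are $O(\eta/h)=O(\sqrt\lambda)$. Summation by parts gives $|Z^k-Z^0|\le\mathsf P\sqrt\lambda|Z^0|$, which proves both claims. ∎

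On an enlarged probability space, write $V^TG=\sqrt{1-\lambda}\,G_1+\sqrt\lambda\,G_2$, where $G_1,G_2,B^TG,G'$ are independent standard Gaussian vectors, independent of $(V,\omega)$. Set $\hat\xi=V^T\bar e+\sqrt{1-\lambda}\,G_1/R$, and define $q^k$ by
$$(\xi^k,\pi^k)=M_k\big((\hat\xi,0)+\sqrt\lambda\,q^k\big).$$
Then (4) becomes
$$q^{k+1}=q^k-\eta M_{k+1}^{-1}(hV^T\phi^k,\,V^T\phi^k).\tag{5}$$
The *state* $\zeta^k=(u^k,v^k,q^k)\in\mathbb R^{2n}$ is an invertible affine function of $(x^{k-1},x^k)$. Conditionally on $(V,\omega,G_1)$,
$$\zeta^0\sim\mathcal N(\bar\zeta,R^{-2}I),\qquad\bar\zeta=(B^T\bar e,0,0).\tag{6}$$

We now introduce the averaged penalty. With $\theta$ uniform on the torus $(\mathbb R/2\pi\mathbb Z)^m$, let
$$W(\theta)=V(\hat\xi\circ\cos\theta),\quad r_\delta(s)=(s^2+\delta^2)^{p/2},\quad g_\delta=r_\delta',\quad\bar r_i(s)=\mathbb E_\theta\,r_\delta(s+W_i(\theta)).$$
Let $\mathcal X$ consist of the functions $1$, $\cos\theta_j$ and $\sin\theta_j$ for $j\le m$. The constants in the next lemma do not depend on $\delta$.

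**Lemma 4.** *Suppose Lemma 1(iii) holds and $\|G_1\|\le2\sqrt n$. For all $i$ and $s$,*

*(i) $\frac12|s|^p\le\bar r_i(s)\le|s|^p+C$;*

*(ii) $|\bar r_i'(s)|\le C(1+|s|)^{p-1}$ and $s\bar r_i'(s)\ge p\bar r_i(s)-C$;*

*(iii) $|\mathbb E_\theta[g_\delta'(s+W_i)\chi]|\le C$ for all $\chi\in\mathcal X$.*

*Proof.* The variable $W_i=\sum_jV_{ij}\hat\xi_j\cos\theta_j$ is symmetric. The Cauchy–Schwarz inequality gives $\sum_jV_{ij}^2\hat\xi_j^2\le C$, so $W_i$ has bounded moments of each fixed order. This proves (i).

At least $m/3$ of the coefficients $V_{ij}\hat\xi_j$ have magnitude at least $c/\sqrt n$. The characteristic function of $\cos\theta_j$ is the Bessel function $J_0$. It satisfies $|J_0(t)|\le(1+t^2)^{-c}$, because it equals $1-t^2/4+O(t^4)$ near zero, has modulus below one elsewhere, and is $O(|t|^{-1/2})$. The characteristic function of $W_i$ is therefore bounded by
$$(1+ct^2/n)^{-cm}\le C(1+t^2)^{-2}.$$
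Thus $W_i$ has a density which, together with its derivative, is bounded by $C$. The same holds conditionally on any one $\theta_j$.

We have $|g_\delta(y)|\le|y|^{p-1}$, and $|y|^{(p-1)/(1-p/2)}$ is locally integrable. The density bound and Hölder's inequality give
$$\mathbb E\big[(1+|W_i|)\,|g_\delta(s+W_i)|\big]\le C.$$
Splitting according to whether $|W_i|\le|s|/2$ gives the first bound in (ii). The second follows from $yg_\delta(y)\ge pr_\delta(y)-1$ with $y=s+W_i$.

For (iii), condition on the angle that appears in $\chi$. On $|y|>1$ we have $|g_\delta'(y)|\le1$. On $[-1,1]$, integrate by parts against the density, using $|g_\delta(\pm1)|\le1$ and $\int_{-1}^1|g_\delta|\le2$. ∎

Divide $\{0,\dots,K-1\}$ into consecutive *blocks* of $L=\lfloor R^{-C_2}/\eta\rfloor$ indices and a shorter remainder. Set $\Delta=L\eta$. The next lemma shows that averages over blocks reproduce averages over the torus.

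**Lemma 5.** *Fix $V$ and $G_1$ with $\|G_1\|\le2\sqrt n$. With probability at least $1-n^{-2}$ over $\omega$,*
$$\Big|\frac1L\sum_{k\in I}\varphi(s+W_i(\theta^k))\chi(\theta^k)-\mathbb E_\theta[\varphi(s+W_i)\chi]\Big|\le\frac1R$$
*for all blocks $I$, all $i$, all $s\in\mathbb R$, all $\varphi\in\{g_\delta,g_\delta'\}$ and all $\chi\in\mathcal X$.*

*Proof.* Let $\Gamma$ be a function on the torus that has mean zero, is bounded by one, and is 1-Lipschitz for the maximum norm. Put $J=\lfloor\lambda^{-1/10}\rfloor$. For $0\le k'\le k$ with $k>0$, Dirichlet's theorem gives coprime integers $l,d$ with $1\le d\le J^3$ and
$$|k'/k-l/d|\le1/(dJ^3).$$
Call the pair $(k,k')$ *regular* if $kh\ge J^4$ and $d>J$.

For a regular pair, replace $\omega$ by $\omega+2\pi\nu/(kh)$, where $\nu$ is independent and uniform on $\{1,\dots,d\}^m$. By (1), the law of $\omega$ changes by at most $Cn^4/J$ in total variation. The point $\theta^k$ does not move on the torus. The point $\theta^{k'}$ moves by $2\pi\nu k'/k$, which can be coupled with a uniform point so that each coordinate differs by at most $2\pi(J^{-3}+d^{-1})$. Consequently,
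$$|\mathbb E_\omega[\Gamma(\theta^k)\Gamma(\theta^{k'})]|\le Cn^4/J.$$

At most $2J^4/h\le2/(J\eta)$ indices have $kh<J^4$. For each $k$, at most $2J^2(2K/J^3+1)\le6K/J$ indices $k'$ have $d\le J$. Since $K/L\le T/\Delta$, we obtain
$$\mathbb E_\omega\Big|\frac1L\sum_{k\in I}\Gamma(\theta^k)\Big|^2\le\mathsf P\Delta^{-1}\lambda^{1/10}.$$

The functions in the statement are bounded by $\mathsf P_\delta$ and are $\mathsf P_\delta$-Lipschitz in $(s,\theta)$. Since $\|W\|\le3\sqrt n$, they are bounded by $1/(2R)$ when $|s|\ge R^C$. It thus suffices to treat a grid of $\mathsf P_\delta$ values of $s$, with tolerance $1/(2R)$. There are at most $T/\Delta$ blocks. Chebyshev's inequality and a union bound give failure probability at most $\mathsf P_\delta\Delta^{-2}\lambda^{1/10}\le n^{-2}$. ∎

## 3 Global convergence

In Lemmas 6 and 7 we fix $(V,\omega,G_1)$ such that $\|G_1\|\le2\sqrt n$ and the conclusions of Lemmas 1 and 5 hold.

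We first study a *reference sequence* $\{\tilde x^k\}_{k\le K}$. It obeys (2) with the force
$$\tilde\phi^k=g_{\sigma_k\delta}(\hat x^k)=\sigma_k^{p-1}g_\delta(\hat x^k/\sigma_k),\qquad\hat x^k=x^\natural+Bu^k+\sigma_kW(\theta^k),$$
where $u^k=B^T(\tilde x^k-x^\natural)$. This force is a smooth function of $\tilde x^k$ alone, and $\tilde x^{k-1}$ enters (2) only through the invertible matrix $\alpha^k(I-h^2A^TA)$. Hence the reference map $\Phi_k:\zeta^0\mapsto\zeta^k$ is a diffeomorphism of $\mathbb R^{2n}$ with constant Jacobian determinant.

**Lemma 6.** *The constants $T$ and $c_0$ can be chosen so that every reference sequence with $\|\zeta^0-\bar\zeta\|\le2$ satisfies, for $k\le K$,*

*(i) $\|\tilde x^k-\hat x^k\|\le\mathsf P_\delta\sqrt\lambda$ and $\|\tilde x^k-\tilde x^{k-1}\|\le\mathsf P_\delta h$;*

*(ii) $\|u^k\|\le C\sqrt n\,\sigma_k$;*

*(iii) $\|D\Phi_k(\zeta^0)^{-1}\|\le\mathsf P$.*

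*Proof.* (i) Since $\|\tilde\phi^k\|\le\mathsf P_\delta$, equations (3) and (5) give $\|\zeta^k\|\le\mathsf P_\delta$ and $\|\zeta^{k+1}-\zeta^k\|\le\mathsf P_\delta\eta$. Both estimates now follow from Lemma 3.

(ii) At the start of a block, put
$$U=u/\sigma,\quad Y=v/\sigma^{p/2},\quad X=x^\natural/\sigma,\quad z=BU,\quad\tau=\Delta\sigma^{p/2-1}.$$
Let $\mathcal I=\{i:|X_i|\le1\}$. This set contains the complement of $S$ and shrinks with time.

The scaled variables change by at most $\mathsf P_\delta\Delta$ during a block. Freeze them in (3), sum over the block, and apply Lemma 5. Up to errors of size $\mathsf P_\delta\Delta^2$, their values at the end of the block are
$$\begin{aligned}U^+&=U+\tau(Y+\kappa U),\qquad X^+=X+\tau\kappa X,\\Y^+&=Y-\tau\Big[(2-\tfrac p2)\kappa Y+\sum_{i\in\mathcal I}\bar r_i'(X_i+z_i)B_i^T+d\Big].\end{aligned}\tag{7}$$
Here $B_i$ is the $i$th row of $B$, and
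$$\|d\|\le\Big(\sum_{i\notin\mathcal I}\bar r_i'(X_i+z_i)^2\Big)^{1/2}+\frac{\sqrt n}R.$$

Define
$$E=\tfrac12\|Y\|^2+\sum_{i\in\mathcal I}\bar r_i(X_i+z_i),\qquad H=E+\tfrac54\kappa U^TY.$$
We show by induction over blocks that $H\le Qn$ and $E\le2Qn$, for a constant $Q\ge1$ chosen below. If $\kappa\le1$, both quantities are initially at most $Cn$ by Lemma 4(i).

Suppose $E\le2Qn$. Since $z\in\ker A$, Lemmas 1(ii) and 4(i) give $E\ge cn^{1-p/2}\|U\|^p$. Hence $\|U\|,\|Y\|\le C_Q\sqrt n$, where $C_Q\ge1$ depends only on $Q,p,\gamma$. Throughout the block these norms are at most $2C_Q\sqrt n$. Choose $T$ so that $5\kappa C_Q^2\le1$. Then $|H-E|\le n$ at both ends of the block.

To bound $d$, take $D\ge2$ and split the indices outside $\mathcal I$ into three groups.

- At most $c_0n\lceil\log_2D\rceil$ have $1<|X_i|\le D$, by Assumption 2(i).
- At most $4C_Q^2n/D^2$ have $|z_i|>D/2$.
- All others have $|X_i+z_i|\ge D/2$.

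By Lemma 4(ii), $|\bar r_i'|\le C$ in the first two groups and $|\bar r_i'|\le CD^{p-1}$ in the third. Choosing $D$ large and then $c_0$ small gives $\|d\|\le\kappa\sqrt n/C_Q$.

Removing indices from $\mathcal I$ can only decrease $H$. Thus (7) and Taylor's formula yield
$$\begin{aligned}\frac{H^+-H}\tau\le{}&-\kappa(\tfrac34-\tfrac p2)\|Y\|^2+\kappa\sum_{i\in\mathcal I}(X_i-\tfrac14z_i)\,\bar r_i'(X_i+z_i)\\&-d^T(Y+\tfrac54\kappa U)-\tfrac54(1-\tfrac p2)\kappa^2U^TY+\mathsf P_\delta\Delta.\end{aligned}$$
The second line is at most $C\kappa n$. In the sum, write $X_i-\frac14z_i=-\frac14(X_i+z_i)+\frac54X_i$. By Lemma 4(ii), each summand is at most $-\frac p4\bar r_i(X_i+z_i)+C$. Therefore
$$H^+\le H-\tfrac14p\kappa\tau\,(H-C'n),$$
where $C'$ does not depend on $Q$, $T$ or $c_0$. Choose $Q$ to exceed both $C'$ and the initial constant. Then $H^+\le Qn$ and $E^+\le H^++n\le2Qn$. This closes the induction. The bound $\|U\|\le2C_Q\sqrt n$ also holds on the final remainder, proving (ii).

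(iii) Put $D_k=\operatorname{diag}g_\delta'(\hat x^k/\sigma_k)$. In the variables $(U,Y)$, one step of (3) has Jacobian
$$I+\eta\sigma_k^{p/2-1}\begin{pmatrix}\kappa I&I\\-B^TD_kB&-(2-\frac p2)\kappa I\end{pmatrix}+O(\mathsf P_\delta\eta^2).$$
Freezing the slow variables as before, Lemmas 4(iii) and 5 give
$$\Big\|\frac1L\sum_{k\in I}\chi(\theta^k)D_k\Big\|\le C\qquad(\chi\in\mathcal X)\tag{8}$$
on every block $I$. The Jacobian across a block is thus $I+O(\tau)+O(\mathsf P_\delta\Delta^2)$. It and its inverse have norm at most $1+C\tau$. A partial block contributes a factor of at most two. Since
$$\sum\tau\le\int_0^{T(1-R^{-2})}\frac{dt}{1-t/T}=2T\log R,$$
the matrix $\partial(u^k,v^k)/\partial(u^0,v^0)$ and its inverse have norm at most $\mathsf P$.

Next differentiate (5) with respect to $(u^0,v^0)$. The derivative of the force is $\sigma_k^{p-2}D_kB\,\partial u^k$, and $\partial u^k$ varies by at most $\mathsf P_\delta\Delta$ within a block. By Lemma 3, the entries of $\sigma_kM_{k+1}^{-1}$ are fixed bounded multiples of functions $\chi(\theta^k)$, up to $\mathsf P\sqrt\lambda$. By (8), a full block contributes at most $\mathsf P\Delta$ to $\partial q^k$. A partial block contributes at most $\mathsf P_\delta\Delta\le1$. Hence $\|\partial q^k/\partial(u^0,v^0)\|\le\mathsf P$.

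Finally, $(u^k,v^k)$ does not depend on $q^0$, and $\partial q^k/\partial q^0=I$. Inverting the resulting block triangular matrix proves (iii). ∎

The actual iteration has singular weights and can threshold a component to zero permanently. We therefore compare its distribution with that of the reference sequence. This works because the bound in Lemma 6(iii) does not involve $\delta$.

**Lemma 7.** *Let $\mathcal B$ be the closed unit ball about $\bar\zeta$. Under (6), the state of Algorithm 1 at iteration $K$ lies in $\Phi_K(\mathcal B)$ with probability at least $1-n^{-2}$.*

*Proof. Step 1: regularity of the reference law.* Let $\rho_k$ be the density of $\Phi_k(\zeta^0)$, and let $\mathcal B_k=\Phi_k(\mathcal B)$. Let $\rho_*$ be the value of $\rho_0$ on $\partial\mathcal B$. Put $\psi_0=(\rho_0-\rho_*)_+$, and let $\psi_k$ be the density of its image under $\Phi_k$.

On the ball of radius $\frac12$ about $\bar\zeta$, we have $\psi_0\ge(1-e^{-3R^2/8})\rho_0$. Thus $\int\psi_k\ge1-e^{-cR^2}$. Because the Jacobian determinant is constant, $\psi_k=(\rho_k-\text{const})_+$, and $\psi_k$ vanishes outside $\mathcal B_k$.

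Let $\zeta\in\mathcal B_k$ and $\mathsf P\|d\|\le1$. By Lemma 6(iii), the preimage of the segment $[\zeta,\zeta+d]$ has length at most $\mathsf P\|d\|$ and stays in the ball of radius two. There $\log\rho_0$ is $2R^2$-Lipschitz. After enlarging $\mathsf P$, we get for all $\zeta\in\mathcal B_k$ and all $d$
$$\rho_k(\zeta+d)\ge(1-\mathsf P\|d\|)\rho_k(\zeta),\qquad\psi_k(\zeta)-\psi_k(\zeta+d)\le\mathsf P\|d\|\rho_k(\zeta).\tag{9}$$

The coordinate $\tilde x_i^k$ is affine in the state, with gradient of norm at least $\|B_i\|\ge c$. Let $\varphi$ and $\varphi_{\mathcal B}$ be its densities under $\rho_k$ and $\rho_k1_{\mathcal B_k}$. Shifting along this gradient in (9) gives $\varphi(s+t)\ge\frac12\varphi_{\mathcal B}(s)$ for $|t|\le1/\mathsf P$. Integrating in $t$ yields
$$\|\varphi_{\mathcal B}\|_\infty\le\mathsf P.\tag{10}$$

*Step 2: one actual iteration.* For $x,x^+$ without zero entries, define $\Psi(x,x^+)=(x^-,x)$. Here $x^-$ is the unique vector for which $(x^-,x,x^+)$ satisfies (2) with
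$$\phi_i=p(|x_i|+\epsilon_i^k)^{p-1}\operatorname{sign}(x_i^+).\tag{11}$$
This is the optimality condition of the subproblem. Hence the algorithm sends $\Psi(x,x^+)$ to $(x,x^+)$, and $\Psi$ is injective. Since $\phi$ is locally constant in $x^+$, the map $\Psi$ has the same Jacobian determinant as the inverse reference step. In state coordinates, the image of $\psi_k$ under the actual step therefore dominates the density $|\det D\Psi|\,\psi_k(\Psi(\cdot))$.

Let $\zeta^+$ be the reference successor of $\zeta$, and write $\Psi(\zeta^+)=\zeta+d(\zeta)$. These two predecessors differ only in $x^{k-1}$, and by at most $C\eta^2\|\phi-\tilde\phi^k\|$. The definitions of $v$ and $q$ give $\|d(\zeta)\|\le\mathsf P\eta\|\phi-\tilde\phi^k\|$. By a change of variables and (9), the actual image of $\psi_k$ dominates $\psi_{k+1}$ minus a nonnegative measure of mass at most
$$\int\big(\psi_k(\zeta)-\psi_k(\zeta+d(\zeta))\big)_+d\zeta\le\mathsf P\eta\int_{\mathcal B_k}\|\phi-\tilde\phi^k\|\,\rho_k.\tag{12}$$
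On the right, $\phi$ is (11) evaluated at the reference iterates $(\tilde x^k,\tilde x^{k+1})$.

*Step 3: summing the losses.* Put $s=\tilde x_i^k$. By Lemma 6(i), $\tilde x_i^{k+1}$ has the sign of $s$ unless $|s|\le\delta$. Thus, on $\mathcal B_k$,
$$\begin{aligned}|\phi_i-\tilde\phi_i^k|\le{}&2p|s|^{p-1}1_{\{|s|\le\delta\}}+p\big(|s|^{p-1}-(|s|+\epsilon_i^k)^{p-1}\big)\\&+|g_0(s)-g_{\sigma_k\delta}(s)|+\mathsf P_\delta\sqrt\lambda.\end{aligned}$$
The first three terms have integrals $4\delta^p$, $2(\epsilon_i^k)^p$ and $2(\sigma_k\delta)^p$ over $\mathbb R$. By (10), the sum of (12) over $k<K$ is at most
$$\mathsf P\eta\sum_{k<K}\big(\delta^p+\|\epsilon^k\|_\infty^p+\mathsf P_\delta\sqrt\lambda\big)\le\mathsf P\delta^p+\mathsf P\eta+\mathsf P_\delta\sqrt\lambda\le n^{-3}.$$
Taking images of measures preserves order and mass. By induction, the actual law at iteration $K$ dominates $\psi_K$ minus a measure of mass at most $n^{-3}$. The lemma follows. ∎

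**Theorem 8.** *With probability at least $1-4n^{-2}$, Algorithm 1 satisfies $\|x^K-x^\natural\|\le CR^{-3/2}$.*

*Proof.* The conditions imposed at the start of this section fail with probability at most $3n^{-2}$. On the event in Lemma 7, $x^K$ is the last point of a reference sequence started in $\mathcal B$. Lemma 6 and $\|W\|\le3\sqrt n$ give
$$\|x^K-x^\natural\|\le C\sqrt n\,\sigma_K+\mathsf P_\delta\sqrt\lambda\le CR^{-3/2}.\qquad∎$$

## 4 Local convergence rate

It remains to identify the support and the limit.

**Lemma 9.** *Suppose the conclusions of Lemma 1 hold. Let $\|x^{k_0}-x^\natural\|\le R^{-5/4}$, and let $\alpha^k=0$ and $\|\epsilon^k\|_\infty\le\lambda$ for $k\ge k_0$. Then, for all $k\ge k_0+2\beta\lambda^{-2}$,*
$$\operatorname{sign}(x^k)=\operatorname{sign}(x^\natural),\qquad\|x^k-x^\natural\|\le C\lambda R^{3/2}.$$

*Proof.* Put $e^k=x^k-x^\natural$, $\bar w=p(2R)^{1-p}$ and $\vartheta=\lambda\bar w\sqrt n\ge\lambda$. While $\|e^k\|\le R^{-5/4}$, the weights on $S$ are at most $\bar w$. Those outside $S$ are at least $\bar w(R^{1/4}/4)^{1-p}\ge2\bar w/c_1^2$.

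Lemma 1(ii) implies, for every $e$,
$$\|e_{S^c}\|_1\ge\sqrt n\,(c_1^2\|e\|-c_1\|Ae\|).$$
The iteration is a proximal gradient step for $F_k=f+\lambda\sum_iw_i^k|x_i|$. The standard inequality [3, Lemma 2.3] is the first bound in
$$\begin{aligned}\tfrac\beta2(\|e^k\|^2-\|e^{k+1}\|^2)&\ge F_k(x^{k+1})-F_k(x^\natural)\\&\ge\tfrac12\|Ae^{k+1}\|^2+\vartheta\big(\|e^{k+1}\|-\tfrac2{c_1}\|Ae^{k+1}\|\big)\\&\ge\vartheta\big(\|e^{k+1}\|-2\vartheta/c_1^2\big).\end{aligned}$$
Let $\vartheta'=3\vartheta/c_1^2$. At each step, either $\|e^{k+1}\|\le\vartheta'$, or $\|e^k\|^2$ decreases by at least $2\lambda^2/\beta$. The iterates thus remain in the initial ball. Within $\beta\lambda^{-2}$ steps they enter the ball of radius $\vartheta'$ and stay there.

From then on $\|\nabla f(x^k)\|_\infty\le9\vartheta'$. For $i\notin S$ we have $\lambda w_i^k\ge\lambda p(\vartheta'+\lambda)^{p-1}\ge10\vartheta'$, so
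$$|x_i^{k+1}|\le(|x_i^k|-\vartheta'/\beta)_+.$$
These components vanish within $\lceil\beta\rceil$ more steps. The signs on $S$ are correct because $\vartheta'<1/R$. ∎

We can now prove the main result.

**Theorem 10 (Convergence to the global minimizer).** *For each $p\in(0,1)$ and $\gamma\in(0,\frac12]$ there are $T,c_0,C_0>0$ with the following property. Under Assumption 2, for all sufficiently large $n$, the following statements hold with probability at least $1-1/n$ over $A,G,G'$.*

*(i) Problem (P) has a unique global minimizer $x^*$. It satisfies $\operatorname{sign}(x^*)=\operatorname{sign}(x^\natural)$ and $\|x^*-x^\natural\|\le C\lambda R^{3/2}$.*

*(ii) For all $k\ge k_1:=\lceil3\beta\lambda^{-2}\rceil$, the iterates of Algorithm 1 satisfy*
$$\operatorname{sign}(x^k)=\operatorname{sign}(x^\natural),\qquad\|x^k-x^*\|\le(1-c/\beta)^{k-k_1}.$$

*In particular, with equality in Assumption 2(iv), accuracy $\varepsilon\in(0,\frac12)$ is reached in $R^{O(1)}\log(1/\varepsilon)$ iterations.*

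*Proof.* Work on the events of Lemma 1 and Theorem 8.

(i) A global minimizer $x^*$ exists by coercivity. Put $e=x^*-x^\natural$ and $s=\|e\|/\sqrt n$. Optimality gives
$$\tfrac12\|Ae\|^2\le\lambda(\|x^\natural\|_p^p-\|x^*\|_p^p).\tag{13}$$
Suppose that $e\ne0$ and $\|Ae\|\le c_1\|e\|$. Then $\|x^*_{S^c}\|_p^p\ge c_1^{1+p}ns^p$ by Lemma 1(ii).

For $i\in S$, the difference $|x_i^\natural|^p-|x_i^*|^p$ is bounded above by each of
$$|x_i^\natural|^p,\qquad|e_i|^p,\qquad|x_i^\natural|^{p-1}|e_i|.$$
Take $D\ge2$, and use these bounds for $|x_i^\natural|<s/D$, for $s/D\le|x_i^\natural|\le Ds$, and for $|x_i^\natural|>Ds$, respectively. Assumption 2(i) and Hölder's inequality give
$$\|x^\natural\|_p^p-\|x_S^*\|_p^p\le ns^p\Big(D^{-p}+\big(c_0\lceil2\log_2D\rceil\big)^{1-p/2}+D^{p-1}\Big).$$
Choose $D$ large, and decrease $c_0$ if necessary. The right side is then less than $c_1^{1+p}ns^p$, which contradicts (13).

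Hence $\|Ae\|\ge c_1\|e\|$. Now (13) gives $c_1^2\|e\|^2\le2\lambda n\|e\|^p$, so $\|e\|\le R^{-5/4}$. The point $x^*$ is stationary on its support, so it is fixed by the iteration with $\alpha=0$ and $\epsilon=0$. Lemma 9, applied to this constant sequence, gives the claims about its sign and its error.

Consider the convex set of vectors supported on $S$ and within $R^{-5/4}$ of $x^\natural$. On this set the restricted Hessian
$$A_S^TA_S-\lambda p(1-p)\operatorname{diag}(|x_i|^{p-2})$$
has eigenvalues in $[c_1^2/2,9]$, by Lemma 1(i)–(ii). Every global minimizer lies in this set, so there is only one.

(ii) We have $\|\epsilon^K\|_\infty\le Re^{-K/R}\le\lambda$ and $K\le\beta\lambda^{-2}$. Theorem 8 and Lemma 9 give the signs for $k\ge k_1$. From then on, each iteration is a gradient step for $F$ on the set just considered. The error in the gradient is at most $\lambda\sqrt n(2R)^{2-p}\|\epsilon^k\|_\infty\le\|\epsilon^k\|_\infty$. Thus
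$$\|x^{k+1}-x^*\|\le\Big(1-\frac{c_1^2}{2\beta}\Big)\|x^k-x^*\|+\frac\lambda\beta(1-1/R)^{k-k_1}.$$
Induction gives the rate with $c=c_1^2/4$. ∎

## 5 The role of $\alpha$

We finally show that the success of Algorithm 1 is due to extrapolation. The data, initial pair, step size and smoothing parameters are unchanged.

**Theorem 11.** *Replace the coefficients in Algorithm 1 by any sequence with $0\le\alpha^k\le\bar\alpha:=1-\beta^{-1/8}$. With probability at least $1-1/n$, every $i\in S$ with $x_i^0x_i^\natural\le0$ satisfies*
$$\operatorname{sign}(x_i^\natural)\,x_i^k\le\lambda^2\qquad\text{for all }k\ge0.$$
*In particular, if $\bar x=0$, the probability of convergence to a global minimizer is at most $2^{-|S|}+2/n$.*

*Proof.* Work on the event that $\|A\|\le3$ and $\|G\|,\|G'\|\le2\sqrt n$. For convex $f$ and $\beta>\|A\|^2$, the quantity
$$f(x^k)+\lambda\sum_i(|x_i^k|+\epsilon_i^k)^p+\tfrac\beta2\|x^k-x^{k-1}\|^2$$
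is nonincreasing [17, Lemma 4(i)]. That one-step inequality does not use $x^{-1}=x^0$. It remains valid for infinite weights, since the corresponding components stay zero. The initial value is at most $Cn$, so $\|\nabla f(y^k)\|_\infty\le C\sqrt n\le R$.

Fix $i$. By symmetry, assume $x_i^\natural>0\ge x_i^0$. Write $s_k=x_i^k$ and $d_k=s_k-s_{k-1}$. Then $s_{k+1}$ is obtained by soft thresholding
$$z_k=s_k+\alpha^kd_k-h^2\nabla_if(y^k)$$
at level $h^2\lambda w_i^k$.

We claim that $|d_k|\le h^{3/4}$ for all $k$. This holds for $k=0$. Note that $1-\bar\alpha=h^{1/4}$. If $|s_k|\ge h$, then
$$|d_{k+1}|\le\bar\alpha h^{3/4}+h^2R+\lambda h^{1+p}\le h^{3/4}.$$
If $|s_k|<h$, we use that $s_{k+1}$ lies between $0$ and $z_k$. This gives $|d_{k+1}|\le\max(|s_k|,|z_k-s_k|)\le h^{3/4}$, proving the claim.

Put $s_*=\lambda^{2/(1-p)}$ and $k_0=\lceil1/\lambda\rceil$. For $k\le k_0$ we have $s_k\le k_0h^{3/4}$. For $k\ge k_0$ we have $\epsilon_i^k\le s_*$. If in addition $0\le s_k\le s_*$, then $\lambda w_i^k\ge p/(2\lambda)\ge R$. In that case $s_{k+1}\le(s_k+\alpha^kd_k)_+$, and so
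$$(d_{k+1})_+\le\bar\alpha\,(d_k)_+.$$
A stay in $[0,s_*]$ that begins at time $k_0$, or on arrival from the negative side, starts at height at most $k_0h^{3/4}$. It gains at most $h^{3/4}/(1-\bar\alpha)=h^{1/2}$. For large $C_0$ the sum of these bounds is less than $s_*$. Hence $s_k\le s_*\le\lambda^2$ for all $k$.

If $\bar x=0$, the initial signs are independent and uniform, so some sign on $S$ is wrong with probability $1-2^{-|S|}$. Theorem 10(i) gives $\operatorname{sign}(x_i^\natural)x_i^*\ge1/(2R)>\lambda^2$ on $S$, which proves the last statement. ∎

Theorem 11 covers the method without extrapolation, and every fixed $\alpha<1$ once $n$ is large.

These results have limits. The measurements are noiseless, the exponent $C_0$ is large, and both theorems concern the same small step size, so they do not give a practical tuning rule. They also do not cover the particular experiment in [17], which uses $\beta=1$ and a matrix with orthonormal rows. Such a matrix has a single oscillation frequency, whereas Lemma 5 needs many.
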